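# The Optimal Asymptotic Rate of Deterministic Convex Minimisation in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** At high accuracy $\varepsilon$, a deterministic method needs of order $d\log(1/\varepsilon)$ values and subgradients to minimise a Lipschitz convex function of $d$ variables. The classical upper and lower bounds have different constants. We show that the minimax number of calls is
$$(1+o(1))\,\frac{d\log(1/\varepsilon)}{\log(1/r_*)}$$
when $d\to\infty$ and $\log(1/\varepsilon)/\log d\to\infty$. Here $r_*$ is the rate of a game in which a cone is cut by half-spaces. This rate is attained by choosing test points from the directions of subgradients alone, so function values and all other local information are asymptotically useless. We prove that $0.517<r_*\leqslant 1-1/e$, so no deterministic first-order method attains the bisection rate $1/2$ in high dimension. The numerical value of $r_*$ is left open.

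## 1. Introduction

Many search algorithms cut down, at each iteration, a set known to contain the target $x^*$. Pronzato, Wynn and Zhigljavsky [14] renormalise this set after every cut, and treat the rate of convergence as a characteristic of the resulting process. They show that knowledge of the objective function can improve on the rate given by the geometry of the cuts. For symmetric functions on a line, Kiefer's rate $(\sqrt5-1)/2$ [8] gives way to ergodic rates arbitrarily close to the bisection rate $1/2$. The present paper takes up the corresponding worst-case questions for convex functions of many variables. What is the best rate, and can function values improve on cutting?

A subgradient at a test point confines $x^*$ to a half-space. The centre-of-gravity method of Levin [10] and Newman [13] uses only this fact. By Grünbaum's inequality [5], its error after $n$ calls in $\mathbb R^d$ is at most a constant times $(1-1/e)^{n/d}$. Nemirovsky and Yudin [11] proved that the order $n/d$ of the exponent cannot be improved. See [3] for a recent account.

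These results do not determine the base of the exponential. If the oracle only returns half-spaces, an adversary easily enforces the base $1/2$ by bisecting one coordinate at a time [12]. When values are reported too, each new supporting plane must pass below all previous values. The standard constructions [1, 11] arrange this by reducing the slopes by a constant factor whenever a coordinate is bisected, and so give a base well below $1/2$. This leaves room for methods that use values, such as bundle methods [9], to be faster than every pure cutting method.

We show that, for deterministic methods in high dimension, they are not. A cutting game defines a constant $r_*$ with the following properties, for $1$-Lipschitz convex functions with a minimiser in the unit ball.

* In every dimension, a cutting method has error at most $20\,r_*^{n/d}$ (Theorem 1).
* For each $r<r_*$ and all large $d$, every deterministic method has worst-case error at least $d^{-C(r)}r^{n/d}$, for every $n$. This holds even if each call reveals the function on a small ball around the test point (Theorem 2).
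* The constant satisfies $0.517<r_*\leqslant1-1/e$ (Theorem 3).

The main contribution is the lower bound. An adversary plays the cutting game in a succession of low-dimensional projections. Each projection sends all earlier test points close to the origin, and all cuts pass through the origin. The cuts can therefore be steep without contradicting earlier values, and the slopes given up during one game are recovered at the start of the next.

Several ingredients have precedents. Replies orthogonal to earlier test points go back to [11]. Distant test points are handled by a 'wall', as in a different problem in [2]. Large affine sections are used by an adversary in [7]. The near-Gaussian behaviour of random projections is due to Sudakov [15] and to Diaconis and Freedman [4].

Section 2 defines the methods and the game. Section 3 constructs the adversary over a finite range of scales, and Section 4 extends it to all scales by renormalisation. The rates are obtained in Section 5. Section 6 gives examples of strategies, which bound $r_*$ from below. Smooth functions are considered in Section 7, and Section 8 concludes.

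## 2. Methods and the cutting game

Write $|\cdot|$ for the Euclidean norm, $P_V$ for orthogonal projection onto a subspace $V$, and $\omega_d$ for the volume of the unit ball of $\mathbb R^d$. Let $\mathcal F_d$ be the class of $1$-Lipschitz convex functions on $\mathbb R^d$ that have a global minimiser $x^*$ with $|x^*|\leqslant1$.

**Definition 1.** A *method with $n$ calls* is a deterministic rule which chooses test points $x_1,\dots,x_n$ and an estimate $x_{n+1}$ in $\mathbb R^d$, each from the answers at the preceding points. Its *error* is $f(x_{n+1})-f(x^*)$.

A *first-order* method receives $f(x_i)$ and the subgradient of least norm at $x_i$. An *$h$-local* method receives the restriction of $f$ to the closed ball of radius $h$ about $x_i$.

A first-order method is $h$-local for every $h>0$. A method is extended arbitrarily to sequences of answers that do not come from its class of functions.

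**Definition 2.** The *cutting game* in $\mathbb R^b$, $b\geqslant2$, is played as follows. In round $i$ the searcher chooses a unit vector $w_i$. The opponent then chooses a unit vector $g_i$ with $\langle g_i,w_i\rangle\geqslant0$. After $n$ rounds the opponent receives the standard Gaussian measure $\Gamma_b$ of the cone
$$\{y:\langle g_i,y\rangle\leqslant0,\ i=1,\dots,n\}.$$
The value of the game is denoted by $v(b,n)$, and
$$r_*=\sup_{b\geqslant2,\ n\geqslant1}v(b,n)^{1/n}. \tag{1}$$

The payoff is continuous, and the sets of admissible moves are compact and vary continuously. Both players therefore have optimal strategies.

## 3. The adversary process

Fix $\lambda\in(0,r_*)$ and $K\geqslant1$. Choose $b,H$ with $v(b,H)>\lambda^H$, and fix an optimal strategy for the opponent in this game. There are $\mu,\beta\in(0,1)$ such that every play following this strategy satisfies
$$\Gamma_b\{y:\langle g_i,y\rangle\leqslant-3\mu|y|,\ i=1,\dots,H\}\geqslant\lambda^H+\beta. \tag{2}$$
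Indeed, the margins remove measure at most $H\,\Gamma_b\{|y_1|\leqslant3\mu|y|\}$, which tends to zero with $\mu$.

In this section and the next, $d$ is sufficiently large in terms of these fixed quantities, and asymptotic notation refers to $d\to\infty$. Put
$$J=\lceil K\log_2d\rceil,\qquad W=\lceil d/J^2\rceil,\qquad\delta=J^{-7}.$$
Let $N$ be the largest multiple of $H$ such that
$$\lambda^N\geqslant2^{-(J-4)d}. \tag{3}$$
In particular $N=O(Jd)$.

**Proposition 1.** *There is a rule which receives arbitrary points $x_1,\dots,x_N\in\mathbb R^d$ in succession, replies to $x_n$ with a $1$-Lipschitz convex function $F_n$, and finally gives a point $z$ with $|z|\leqslant1$, such that*
$$F_n(z)\leqslant0, \tag{4}$$
$$F_n(x_n)\geqslant d^{-4}\big(|x_n-z|+2^{-J}\big), \tag{5}$$
$$F_p(x_n)\leqslant F_n(x_n)-d^{-6}2^{-J}\qquad(n<p\leqslant N). \tag{6}$$

The rest of the section proves this proposition.

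### 3.1. States and slicing

**Definition 3.** A *state* consists of a subspace $V$, a centre $c\perp V$, a radius $R=2^{-j}$ and a Borel set $X\subset c+V$ of possible targets. We require that $X$ has positive $(\dim V)$-dimensional volume, and that $|z-c|=|P_Vz|\leqslant R$ for all $z\in X$.

Initially $V=\mathbb R^d$, $c=0$, $j=0$ and $X$ is the unit ball. Both $V$ and $X$ will only decrease.

To *slice* a state to a subspace $V'\subset V$, replace $X$ by a section $X\cap(c+y+V')$, where $y\in V\cap V'^\perp$, and replace $(V,c)$ by $(V',c+y)$. Only $|y|\leqslant1$ can give a non-empty section, and $\omega_k<6$ for all $k$. By Fubini's theorem, $y$ can be chosen so that the section has at least one sixth of the volume of $X$, each volume being taken in its own dimension. We always make such a choice.

The test points are treated in blocks of $H$. Before a block, let $U$ be the subspace of $V$ orthogonal to the last $W$ test points, or to all of them if there are fewer. Apply the following operations, recomputing $U$ each time, until neither is possible.

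**(A)** If $|P_Uz|\leqslant R/2$ on more than a fraction $1/J$ of $X$, keep only this part, slice to $U$, and increase $j$ by one.

**(B)** If, for some unit vector $u\in V$, we have $|\langle u,z\rangle|>\delta R$ on more than a fraction $1/J$ of $X$, keep only this part and slice to $V\cap u^\perp$.

The resulting state is called *regular*. The construction is stopped if $j$ reaches $J$; Lemma 2 will show that this never happens.

Operation (B) reduces $|P_Vz|^2$ by more than $\delta^2R^2$ for every surviving $z$. It therefore occurs at most $J^{14}$ times for each value of $j$. In the whole construction there are at most $J$ operations (A) and $J^{15}$ operations (B). Each retains at least a factor $1/(6J)$ of the volume, and at all times
$$d-\dim V\leqslant JW+J^{15}\leqslant2d/J. \tag{7}$$

### 3.2. Choice of a projection

**Lemma 1.** *For each regular state there is a linear map $A:\mathbb R^d\to\mathbb R^b$, with $A=AP_U$, that has the following properties.*

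(i) *$\|A\|\leqslant d$, and $|Ax_n|\leqslant J|P_Ux_n|$ for every earlier test point.*

(ii) *For every play $g_1,\dots,g_H$ of the fixed strategy, at least a fraction $\lambda^H+\beta/2$ of the points $z\in X$ satisfy*
$$|Az|\geqslant R/\sqrt J,\qquad\langle g_i,Az\rangle\leqslant-2\mu|Az|\quad(i=1,\dots,H). \tag{8}$$

**Proof.** Take the rows of $A$ to be independent standard Gaussian vectors in $U$. Property (i) fails with probability at most
$$b/d+N\,\Gamma_b\{|y|>J\}=o(1).$$

Partition the unit sphere of $\mathbb R^b$ into finitely many Borel cells of diameter at most $\mu$, independently of $d$. For the cone $C$ over a cell, let $\pi_C$ be the fraction of $z\in X$ with $Az\in C\setminus\{0\}$.

Let $z,z'$ be independent and uniform in $X$. By regularity, with probability at least $1-3/J$, both $P_Uz$ and $P_Uz'$ have length greater than $R/2$, and the cosine of their angle has modulus at most $2\delta$. For the last assertion, take $u=P_Uz'/|P_Uz'|$ in (B).

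For such a pair, $Az/|P_Uz|$ and $Az'/|P_Uz'|$ are jointly Gaussian standard vectors in $\mathbb R^b$, with correlation at most $2\delta$ in modulus. Their joint law is within $o(1)$ of $\Gamma_b\otimes\Gamma_b$ in total variation. Hence
$$E\pi_C=\Gamma_b(C)+o(1),\qquad E\pi_C^2=\Gamma_b(C)^2+o(1).$$
Also, the fraction of $X$ on which $|Az|<R/\sqrt J$ has expectation at most
$$1/J+\Gamma_b\{|y|<2/\sqrt J\}=o(1).$$
These estimates are uniform over regular states. By the inequalities of Chebyshev and Markov, some $A$ satisfies (i) and makes both this fraction and $\sum_C|\pi_C-\Gamma_b(C)|$ at most $\beta/4$.

On every cell that meets the cone in (2), we have $\langle g_i,y\rangle\leqslant-2\mu|y|$ for all $i$. Summing over these cells gives (ii). □

### 3.3. The replies in a block

Keep the regular state and the map $A$ fixed during the block. Suppose that $x_n$ is its $i$th test point. Submit $w_i=Ax_n/|Ax_n|$ to the opponent's strategy, using any unit vector if $Ax_n=0$. From the reply $g_i$ form the *game plane*
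$$G_n(x)=\frac RJ+\Big(\frac\mu2\Big)^i\langle g_i+\mu w_i,Ax\rangle. \tag{9}$$

Next introduce the Euclidean norm
$$\|y\|_V^2=|P_Vy|^2+d^{-4}|P_{V^\perp}y|^2,$$
with inner product $\langle\cdot,\cdot\rangle_V$. Put $s_n=\|x_n-c\|_V$. Define $\varphi_n(y)=\langle x_n-c,y\rangle_V/s_n$, with $\varphi_n=0$ if $s_n=0$. The *wall plane* is
$$Q_n(x)=\kappa_j\big(\varphi_n(x-c)-\delta R\big),\qquad\kappa_j=J^5(1-1/J)^j. \tag{10}$$
Note that $J^5/4\leqslant\kappa_j\leqslant J^5$.

The reply to $x_n$ is
$$F_n=d^{-1}e^{-n/(Jd)}\max(G_n,Q_n). \tag{11}$$
Both planes have slope at most $d$, so $F_n$ is convex and $1$-Lipschitz.

At the end of the block, delete from $X$ every point at which one of its $2H$ planes is positive. A point satisfying (8) has
$$G_n(z)\leqslant R/J-(\mu/2)^H\mu R/\sqrt J\leqslant0.$$
For $z\in X$ we have $\varphi_n(z-c)=\langle u,z\rangle$, where $u\in V$ does not depend on $z$ and $|u|\leqslant1$. By regularity, each wall plane is positive on at most a fraction $1/J$ of $X$. The block therefore retains a fraction at least
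$$\lambda^H+\beta/2-H/J\geqslant\lambda^H. \tag{12}$$

**Lemma 2.** *During the first $N/H$ blocks, $j$ remains smaller than $J$.*

**Proof.** Suppose that $j$ reaches $J$. By (3), (12) and the count of operations in Section 3.1, the volume of $X$ is then at least
$$\omega_d\lambda^N(6J)^{-2J^{15}}\geqslant\omega_d\,2^{-(J-4)d-o(d)}.$$
On the other hand, $X$ lies in a ball of radius $2^{-J}$ and dimension $d'\geqslant d-2d/J$, by (7). Since $\omega_{k-1}/\omega_k\leqslant\sqrt k$, its volume is at most
$$\omega_{d'}2^{-Jd'}\leqslant\omega_d\,d^{d/J}\,2^{-(J-2)d}\leqslant\omega_d\,2^{-(J-3)d}.$$
This is a contradiction. □

Thus all $N$ replies are defined. Any point $z$ of the final set $X$ satisfies $|z|\leqslant1$ and (4).

### 3.4. Consistency of the replies

Let $V_n,c_n,R_n,j_n$ describe the state in which $x_n$ is answered, and put
$$h_n=\max\big(G_n(x_n),Q_n(x_n)\big).$$
From (9) and (10),
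$$R_n\leqslant Jh_n,\qquad\kappa_{j_n}(s_n-\delta R_n)\leqslant h_n. \tag{13}$$
Since $\kappa_{j_n}\delta R_n\leqslant h_n/J$, it follows that
$$\kappa_{j_n}s_n\leqslant(1+1/J)h_n,\qquad s_n\leqslant5J^{-5}h_n. \tag{14}$$

**Lemma 3.** *For $p>n$,*
$$\max\big(G_p(x_n),Q_p(x_n)\big)\leqslant\Big(1+\frac{p-n}{2Jd}\Big)h_n.$$

**Proof.** Consider first the game plane. Let $A$ be the map used in the block containing $p$. There are three cases.

If $x_n$ is the $i$th point of the same block, then
$$G_p(x_n)\leqslant R_n/J+2(\mu/2)^{i+1}|Ax_n|\leqslant G_n(x_n)\leqslant h_n.$$
The second inequality uses $\langle g_i,Ax_n\rangle\geqslant0$.

If $x_n$ is one of the last $W$ points before that block, then $Ax_n=0$. Hence $G_p(x_n)=R_p/J\leqslant h_n$.

Otherwise $p-n>W$. Since $V_p\subset V_n$ and $c_n\perp V_n$, Lemma 1(i) gives
$$|Ax_n|\leqslant J|P_{V_n}x_n|\leqslant Js_n.$$
By (13) and (14), $G_p(x_n)\leqslant(1+5J^{-4})h_n$. This suffices, because $(p-n)/(2Jd)\geqslant J^{-3}/2$.

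Now consider the wall plane. For any surviving target $z$,
$$c_p-c_n=(P_{V_n}-P_{V_p})z.$$
This vector is orthogonal to $V_p$ and has length at most $R_n$. Also $\|\cdot\|_{V_p}\leqslant\|\cdot\|_{V_n}$. Therefore $\|x_n-c_p\|_{V_p}\leqslant s_n+d^{-2}R_n$, and
$$Q_p(x_n)\leqslant\kappa_{j_p}(s_n-\delta R_p)+J^6d^{-2}h_n.$$
If $j_p=j_n$, the first term is at most $h_n$ by (13). If $j_p>j_n$, it is at most $(1-1/J)\kappa_{j_n}s_n\leqslant h_n$ by (14). Finally, $J^6d^{-2}\leqslant1/(2Jd)$. □

**Proof of Proposition 1.** It remains to check (5) and (6). By Lemma 2, (13) and (14),
$$|x_n-z|+2^{-J}\leqslant d^2s_n+2R_n\leqslant(5J^{-5}d^2+2J)h_n\leqslant d^2h_n.$$
Since $N=O(Jd)$, we have $e^{-n/(Jd)}\geqslant1/d$. This gives (5).

Lemma 3 and (11) give
$$F_p(x_n)\leqslant e^{-(p-n)/(2Jd)}F_n(x_n)\leqslant(1-d^{-2})F_n(x_n).$$
Together with (5), this gives (6). □

## 4. Renormalisation

After $N$ calls we rescale a small ball about $z$ to unit size and start again. By (5), the slopes need only be reduced by a factor $d^{-4}$. For large $K$, this is a small loss compared with the contraction $2^{-J}$ already made. Put
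$$\sigma=d^{-4},\qquad\eta=d^{-4}2^{-J-2},\qquad\gamma=\sigma\eta.$$

**Proposition 2.** *Let $k\geqslant0$, and consider any $\gamma^k$-local method with $kN$ calls. There are a $1$-Lipschitz convex function $f$ on $\mathbb R^d$ and a point $\bar z$ with $|\bar z|\leqslant2$ such that $f(\bar z)\leqslant0$, while the method run on $f$ has $f(x_n)\geqslant\gamma^k$ for all $n\leqslant kN$.*

**Proof.** For $k=0$ take $f=0$ and $\bar z=0$. Let $k\geqslant1$ and proceed by induction.

Apply Proposition 1 to the first $N$ test points, answering the $n$th call with the restriction of $\max_{i\leqslant n}F_i-2\eta$. Let $z$ be the resulting point, and put
$$F=\max_{i\leqslant N}F_i-2\eta.$$
Since $2\gamma\leqslant d^{-6}2^{-J}$, inequality (6) shows that $F$ agrees with all these answers.

For a $1$-Lipschitz convex function $f'$, define
$$f(x)=\max\Big\{F(x),\ \gamma f'\Big(\frac{x-z}\eta\Big)\Big\}. \tag{15}$$
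This function is convex and $1$-Lipschitz. With $F$ and $z$ fixed, its restriction to a ball of radius $\gamma^k$ is determined by $f'$ on a ball of radius $\gamma^k/\eta\leqslant\gamma^{k-1}$. The remaining calls therefore define a $\gamma^{k-1}$-local method for $f'$.

Take $f'$ and its point $z'$ from the induction hypothesis, and set $\bar z=z+\eta z'$. Then $|\bar z-z|\leqslant2\eta$. Thus $|\bar z|\leqslant2$, and (4) gives $f(\bar z)\leqslant0$. At each of the last $(k-1)N$ test points, $f\geqslant\gamma\cdot\gamma^{k-1}$.

It remains to check that (15) preserves the first $N$ answers. Let $n\leqslant N$ and $|x-x_n|\leqslant\gamma$. The second term in (15) is at most
$$\sigma|x-\bar z|\leqslant\sigma|x_n-z|+3\gamma.$$
By (5), the first term is at least $\sigma|x_n-z|+2\eta-\gamma$. Since $2\eta\geqslant4\gamma$, we have $f(x)=F(x)$. Moreover $f(x_n)\geqslant2\eta\geqslant\gamma^k$. □

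## 5. Asymptotic rates

The upper bound is the usual volume argument, applied to an optimal searcher.

**Theorem 1.** *For all $d,n\geqslant1$ there is a first-order method with at most $n$ calls whose error on $\mathcal F_d$ is at most $20\,r_*^{n/d}$. Its test points depend only on the directions of the subgradients. Values are used only to select the best test point at the end.*

**Proof.** If $20r_*^{n/d}\geqslant1$, return the origin. Otherwise follow an optimal searcher's strategy for $n$ rounds in $\mathbb R^{1+d}$. Answer a move $w=(w_0,w')$ as follows.

If $w_0\leqslant0$, take $g=(-1,0)$ and make no call. If $w_0>0$, call the oracle at $x=w'/w_0$ and obtain a subgradient $q$. If $q=0$, return $x$. If not, take for $g$ the unit vector in the direction $(-\langle q,x\rangle,q)$.

These replies are admissible, so the final cone has measure at most $v(d+1,n)\leqslant r_*^n$. It contains $(1,y)$ whenever $f(y)$ is smaller than all the values observed.

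Suppose that this holds for every $y$ with $|y-x^*|\leqslant t$, where $t\leqslant1$. The measure of the cone is then at least
$$\frac1{(d+1)\omega_{d+1}}\int_{|y-x^*|\leqslant t}\frac{dy}{(1+|y|^2)^{(d+1)/2}}\geqslant\frac{t^d\,5^{-(d+1)/2}}{2(d+1)}\geqslant\Big(\frac t{20}\Big)^d.$$
Hence $t\leqslant20r_*^{n/d}$. It follows that at least one call is made, and that
$$\min_if(x_i)\leqslant\max\{f(y):|y-x^*|\leqslant20r_*^{n/d}\}. \tag{16}$$
The Lipschitz condition completes the proof. □

**Theorem 2.** *For every $r\in(0,r_*)$ there are constants $C$ and $d_0$ with the following property. Let $d\geqslant d_0$, $n\geqslant0$ and*
$$\varepsilon=d^{-C}r^{n/d}.$$
*Then every deterministic $\varepsilon$-local method with $n$ calls has error at least $\varepsilon$ on some function in $\mathcal F_d$.*

**Proof.** Choose $\lambda\in(r,r_*)$, and then $K\geqslant1$ with $\lambda^{1+9/K}\geqslant r$. By the definitions of $\gamma$ and $N$,
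$$\log_2(1/\gamma)\leqslant(1+8/K+o(1))J,\qquad N=(1-o(1))\frac{Jd}{\log_2(1/\lambda)}.$$
Thus $\gamma^{1/N}\geqslant r^{1/d}$ for large $d$. Also $\gamma/2\geqslant d^{-K-9}$. Take $C=K+9$ and $k=\lfloor n/N\rfloor+1$, so that $\gamma^k\geqslant2\varepsilon$.

For a $1$-Lipschitz convex $f$, put $\tilde f(x)=\frac12\max\{f(2x),0\}$. Running the given method on $\tilde f$ defines a $\gamma^k$-local method for $f$. Treat its estimate as a further test point, and add arbitrary calls to make $kN$ in all.

Take $f$ and $\bar z$ from Proposition 2. Then $\tilde f$ belongs to $\mathcal F_d$ and has minimum zero at $\bar z/2$. Its value at the estimate is at least $\gamma^k/2\geqslant\varepsilon$. □

Let $N_d(\varepsilon)$ be the least number of calls with which a deterministic first-order method guarantees error at most $\varepsilon$ on $\mathcal F_d$.

**Corollary 1.** *We have $r_*\leqslant1-1/e$. If $d\to\infty$ and $\log(1/\varepsilon)/\log d\to\infty$, then*
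$$N_d(\varepsilon)=(1+o(1))\frac{d\log(1/\varepsilon)}{\log(1/r_*)}. \tag{17}$$

**Proof.** The centre-of-gravity method, started from the unit ball, has error at most $2(1-1/e)^{n/d}$ on $\mathcal F_d$ [10, 11, 13]. Compare this with Theorem 2 for one large $d$ and let $n\to\infty$. This proves the first assertion.

Theorems 1 and 2 now give, for each $r<r_*$ and all large $d$,
$$\frac{d\,(\log(1/\varepsilon)-C\log d)}{\log(1/r)}\leqslant N_d(\varepsilon)\leqslant\frac{d\log(20/\varepsilon)}{\log(1/r_*)}+1.$$
Let $r$ increase to $r_*$. □

**Remark 1.** Formula (17) also holds for minimising convex functions of oscillation at most one on a given convex body $D\subset\mathbb R^d$, uniformly in $D$.

By John's theorem we may assume that $B\subset D\subset dB$, where $B$ is the unit ball. Dividing the functions of Theorem 2 by $2d$ gives the lower bound.

For the upper bound, rescale so that $d^{-1}B\subset D\subset B$. In the proof of Theorem 1, answer a point outside the interior of $D$ by a hyperplane separating it from that interior. If the error exceeds $t$, the set $x^*+t(D-x^*)$ survives all cuts. This set contains a ball of radius $t/d$, so the error is at most $20d\,r_*^{n/d}$.

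## 6. Examples

By (1) and Theorem 2, a strategy for the opponent in any one finite game gives a lower bound for convex minimisation at all scales.

**Example 1.** (Bisection). In round $i\leqslant b$, take $g_i=\pm e_i$, with the sign chosen so that $\langle g_i,w_i\rangle\geqslant0$. The final cone is an orthant. Hence $v(b,b)\geqslant2^{-b}$ and $r_*\geqslant1/2$.

**Example 2.** An orthant is skew, and the opponent can exploit this. Let $b=2k$ and begin as in Example 1. After reflections, the cone is the positive orthant. Call all its coordinates active.

In each of the next $k$ rounds, choose an active coordinate $l$ at which the searcher's vector is largest. Impose the condition that $y_l$ is at most the mean of the other active coordinates, and make $l$ inactive. This reply is admissible. Up to a permutation of coordinates, the cone after $3k$ rounds is
$$C_k=\Big\{y\geqslant0:\ y_{m+1}\leqslant\frac{y_1+\dots+y_m}m,\quad k\leqslant m<2k\Big\}.$$

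Suppose that a random vector $\xi$ in $C_k$ has differential entropy $\mathcal H$. The relative entropy of any positive multiple of $\xi$ with respect to $\Gamma_{2k}$ is at least $-\log\Gamma_{2k}(C_k)$. Optimising the multiple gives
$$\log\Gamma_{2k}(C_k)\geqslant\mathcal H-k\log\big(\pi e\,E|\xi|^2/k\big). \tag{18}$$

Take $\xi_1,\dots,\xi_k$ to be moduli of independent standard Gaussian variables. Write $S_m=\xi_1+\dots+\xi_m$. For $k\leqslant m<2k$, put $\xi_{m+1}=u_mS_m/m$, where the $u_m$ are further independent variables, uniform on $[0,1]$. Then $\xi\in C_k$ and $S_{m+1}=S_m(1+u_m/m)$.

As $k\to\infty$, $S_k/k$ tends to $\sqrt{2/\pi}$, and its second moment and mean logarithm converge as well. Hence, uniformly for $k\leqslant m<2k$,
$$E\log\frac{S_m}m=\frac12\log\frac{2k}{\pi m}+o(1),\qquad E\xi_{m+1}^2=\frac{2k}{3\pi m}+o(1).$$
The chain rule for entropy gives
$$\mathcal H=\frac k2\log\frac{\pi e}2+\sum_{m=k}^{2k-1}E\log\frac{S_m}m=k(1-\log2)+o(k),$$
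while
$$E|\xi|^2=k\Big(1+\frac{2\log2}{3\pi}\Big)+o(k).$$
Substitution in (18) yields
$$\log v(2k,3k)\geqslant-k\log\big(2\pi+\tfrac43\log2\big)-o(k).$$

Together with Corollary 1, this proves the following.

**Theorem 3.** *The constant $r_*$ satisfies*
$$0.517<\big(2\pi+\tfrac43\log2\big)^{-1/3}\leqslant r_*\leqslant1-1/e.$$
*In particular, when $d\to\infty$ and $\log(1/\varepsilon)/\log d\to\infty$, the ratio $N_d(\varepsilon)/(d\log_2(1/\varepsilon))$ tends to a limit between $1.05$ and $1.52$.*

## 7. Asymptotic behaviour for smooth functions

Let $\mathcal G_d$ be the class of convex functions on $\mathbb R^d$ with $1$-Lipschitz gradient and a global minimiser in the unit ball. The same constant governs this class. The lower bound is transferred by local smoothing, as in Guzmán and Nemirovski [6].

**Theorem 4.** *When $d\to\infty$ and $\log(1/\varepsilon)/\log d\to\infty$, the least number of calls with which a deterministic first-order method guarantees error at most $\varepsilon$ on $\mathcal G_d$ is*
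$$(1+o(1))\frac{d\log(1/\varepsilon)}{2\log(1/r_*)}.$$

**Proof.** The derivation of (16) uses only convexity. On $\mathcal G_d$ we have $f(y)-f(x^*)\leqslant|y-x^*|^2/2$. The method of Theorem 1 therefore has error at most $200\,r_*^{2n/d}$.

Conversely, fix $r<r_*$ and put $h=d^{-C}r^{n/d}$, with $C$ from Theorem 2. For $f\in\mathcal F_d$ consider the Moreau envelope
$$f_h(x)=\min_y\Big\{f(y)+\frac{|x-y|^2}{2h}\Big\}.$$
It is convex, has the same minimum and minimisers as $f$, and has $h^{-1}$-Lipschitz gradient. Thus $hf_h\in\mathcal G_d$.

Since $f$ is $1$-Lipschitz, $f_h\geqslant f-h/2$, and the minimising $y$ lies within distance $h$ of $x$. A first-order method applied to $hf_h$ is therefore an $h$-local method for $f$. By Theorem 2, after $n$ calls its error is at least
$$h(h-h/2)=\tfrac12d^{-2C}r^{2n/d}$$
for some $f$. The result follows as in Corollary 1. □

## 8. Conclusions

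For deterministic convex minimisation at high accuracy, the optimal rate has a limit as the dimension grows. This limit is the rate $r_*$ of a geometric game with no function values in it. It is attained by cutting alone, it is not improved by other local information, and it is strictly slower than bisection.

We have characterised $r_*$ but have not evaluated it, and the upper estimate in Theorem 3 is the classical one. Only oracle calls have been counted, and no claim is made about the computational cost of the optimal searcher. Finally, the adversary depends on the test points, so the lower bound does not cover randomised methods applied to a function fixed in advance.
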